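\documentclass[smallcondensed]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}

\newcommand\tOmega{\widetilde{\Omega}}
\newcommand\tGamma{\widetilde{\Gamma}}
\newcommand\N{\mathcal{N}}
\newcommand\A{\mathcal{A}}
\newcommand\R{\mathbb{R}}
\newcommand\Ex{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\hG{\widehat{G}}
\numberwithin{equation}{section}
\journalname{Preprint}

\begin{document}

\title{Total Variation Minimization on Arbitrary Graphs with Communication Nearly Linear in the Interface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Domain Decomposition with Nearly Linear Communication}
\institute{}
\maketitle

\begin{abstract}
We study how much data the subdomains have to exchange in a domain decomposition method for variational imaging.
Our energies are sums of convex Lipschitz functions of single pixel values in $[0,1]$ and of differences of two such values.
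They include anisotropic local and nonlocal total variation with a pointwise fidelity term, in any dimension.
They do not include isotropic differences, deblurring, or higher order models.
Let $k$ be the total number of pixels shared by the essential domains.
We construct a randomized primal method whose expected energy error is at most $\varepsilon$ times the sum of the Lipschitz constants, and in which each processor exchanges an expected $O(k\log(1/\varepsilon))$ numbers of logarithmic length.
The constant is absolute.
For two subdomains, the bound is optimal up to the length of the numbers.
Only the volume of communication is counted: the method sends many short messages and assumes exact local computation.
As a consequence, two parties who share a directed network with $n$ vertices and integer capacities at most $U$ can find a minimum cut, with probability at least $2/3$, by exchanging $O(n\log^2(nU))$ bits.
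\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
Many discrete variational models in image processing can be written as
\begin{equation}
\label{general}
\min_{u\in[0,1]^{\Omega}}\Big\{E(u):=\sum_{x\in\Omega}\varphi_x(u_x)+\sum_{x,y\in\Omega}\psi_{xy}(u_x-u_y)\Big\},
\end{equation}
where $\Omega$ is a finite set of pixels and the functions $\varphi_x$, $\psi_{xy}$ are convex and Lipschitz.
The choice $\psi_{xy}(t)=w_{xy}|t|$ with $w_{xy}\geq0$ gives the total variation on a weighted graph.
With nearest neighbors, this is the exact total variation of a piecewise constant image or volume.
Wider stencils approximate the Euclidean perimeter~\cite{BK:2003}, and weights computed from patches give the anisotropic form of nonlocal total variation~\cite{GO:2008}.
Quadratic, absolute value, and linear fidelity terms $\varphi_x$ yield the Rudin--Osher--Fatemi~(ROF) model~\cite{ROF:1992}, the $TV$-$L^1$ model~\cite{CE:2005}, and the convex Chan--Vese model~\cite{CEN:2006}, respectively.

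In a domain decomposition method~(DDM), the terms of~\eqref{general} are distributed over $\N$ processors.
Plain block relaxation may stop at a point which is not a minimizer~\cite{LN:2017}, and most convergent DDMs work with a dual problem.
Park~\cite{Park:2020} gave a primal framework based on \emph{essential domains}.
The essential domain of a subdomain consists of the pixels on which its local energy depends, and the processors are coupled only through the thick interface where these domains overlap.
Let $k$ be the number of pixels in the thick interface.
For two subdomains, an iteration of the method of~\cite{Park:2020} transmits $\Theta(k)$ numbers.
This leads to the question of how many times the interface has to be transmitted before the problem is solved to accuracy $\varepsilon$.

The known rates with explicit dependence on the problem are sublinear.
The squared residual in~\cite{Park:2020} is $O(1/n)$ after $n$ iterations.
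For dual methods, the energy error is $O(1/n)$~\cite{CTWY:2015,HL:2022} or $O(1/n^2)$~\cite{LPP:2019,LP:2019}, and it can decay geometrically down to a threshold that depends on the overlap~\cite{Park:2021}.
All these give communication bounds that are polynomial in $1/\varepsilon$.
Logarithmic dependence on $\varepsilon$ is available at a quadratic price in $k$.
Indeed, the center of gravity method~\cite{Levin:1965,Newman:1965} applied to the interface variables transmits $O(k^2\log(1/\varepsilon))$ numbers, as observed by Tsitsiklis and Luo~\cite{TL:1987}.
For an image cut into two halves, this is already as much as sending the image.
Similarly, the exact distributed graph cut method of~\cite{SH:2013} has a guarantee of $O(k^2)$ sweeps.

The same question arises in communication complexity, where two parties hold the arcs of a network on $n$ common vertices.
Blikstad et al.~\cite{BBEMN:2022} solved bipartite matching with $O(n\log^2n)$ bits by a cutting plane method in which every cutting plane is a single edge.
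For minimum source--sink cuts, a subgradient involves all the vertices.
The bound $\widetilde O(n^{5/3})$ follows from~\cite{RSW:2018} for undirected unweighted graphs, and the best bound known to us for general networks is $\widetilde O(n^{3/2})$~\cite{GJ:2025}.

In this paper, we show that for every problem of the form~\eqref{general} it suffices to transmit the equivalent of $O(\log(1/\varepsilon))$ copies of the interface.
Our results are the following.
\begin{itemize}
\item A randomized DDM reaches expected energy error $\varepsilon M$, where $M$ is the sum of the Lipschitz constants in~\eqref{general}, while each processor exchanges an expected $O(k\log(1/\varepsilon))$ words of $O(\log(\N k/\varepsilon))$ bits (Theorem~\ref{Thm:main}).
The constants do not depend on the graph, the data, or the number of interior pixels, and no strong convexity is needed.
\item For two subdomains and small $\varepsilon$, every method needs $\Omega(k\log(1/\varepsilon))$ bits in the worst case (Theorem~\ref{Thm:lower}).
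\item The randomized two-party communication complexity of minimum source--sink cuts is nearly linear in the number of \emph{shared} vertices, for directed networks with polynomially bounded total capacity (Corollary~\ref{Cor:cut}).
\item Nonlocal models are excluded in~\cite{Park:2020} because their essential domains fill the image.
If the weights are a sum of $r$ symmetric nonnegative rank one matrices, an expected $O(r\varepsilon^{-1/2}\log(1/\varepsilon))$ words suffice for the anisotropic model, whatever the size of the image (Corollary~\ref{Cor:nonlocal}).
\end{itemize}
These are bounds on the volume of communication.
They do not bound latency or arithmetic, and $k$ is the size of the whole interface; see Remark~\ref{Rem:cost}.

The method stores a log-concave density on the interface variables and solves Dirichlet problems at its mean.
Instead of the resulting flux, the processors transmit the two ends of one random path in a decomposition of the change of the flux.
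Several ingredients are borrowed.
We use continuous exponential weights with their usual volume estimate~\cite{BK:1999,HAK:2007}; log-concave densities were also used to tolerate incorrect cutting planes in~\cite{PPS:2022}.
The reference flux is a control variate as in~\cite{JZ:2013}, and averaged linearizations are accuracy certificates in the sense of~\cite{NOR:2010}.
The new point is a one-sided penalty attached to the sampled path.
It compensates for the sampling error, and its expected value at a minimizer is bounded by the accuracy of the current certificate.
This makes variance reduction effective without smoothness.

Section~\ref{Sec:DD} sets up the decomposition and proves the path inequality on which the method rests.
The method and the main theorems are stated in Section~\ref{Sec:Method}.
Section~\ref{Sec:Applications} contains applications, and Section~\ref{Sec:Conclusion} lists open questions.
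The two theorems are proved in the appendices.

\section{Domain decomposition framework}
\label{Sec:DD}
We write $t_+=\max\{t,0\}$.
To treat both sums in~\eqref{general} alike, we add a ground node $o$ with $u_o=0$.
An \emph{arc} $e=(x,y)$ joins two distinct nodes of $\Omega\cup\{o\}$, and we set $D_eu=u_x-u_y$.
Parallel arcs are allowed.
Processor $s$ holds a finite set $\A_s$ of arcs and the local energy
\begin{equation}
\label{local_energy}
E_s(u)=\sum_{e\in\A_s}\psi_e(D_eu),\qquad E=\sum_{s=1}^{\N}E_s,
\end{equation}
where $\psi_e$:~$\R\to\R$ is convex and $L_e$-Lipschitz.
A convex Lipschitz function given only on an interval is extended affinely.
We put $M_s=\sum_{e\in\A_s}L_e$ and fix a positive number $M\geq\sum_sM_s$.

Following~\cite{Park:2020}, we call the set $\tOmega_s$ of pixels that occur in $\A_s$ the essential domain of processor $s$.
Let $\tGamma$ be a nonempty set that contains every pixel lying in two or more essential domains, and set
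\begin{equation*}
k=|\tGamma|,\qquad Q=[0,1]^{\tGamma}.
\end{equation*}
The pixels of $\tOmega_s\setminus\tGamma$ are called \emph{interior}.
All processors know $\tGamma$, $\N$, and $M$, while $E_s$ is known to processor $s$ only.

For $v\in Q$, consider the local Dirichlet problem
\begin{equation}
\label{Dirichlet}
S_s(v)=\min\big\{E_s(u):u\in[0,1]^{\tOmega_s\cup\tGamma},\ u|_{\tGamma}=v\big\}.
\end{equation}
The function $S=\sum_sS_s$ is convex.
Solutions of~\eqref{Dirichlet} for $s=1,\dots,\N$ assemble into an image with energy $S(v)$.
Hence the minimum of $S$ over $Q$ equals the minimum $E^*$ of~\eqref{general}.

To account for the box constraint, we enlarge $\A_s$ to $\A_s'$ by adding one arc $(x,o)$ for each interior pixel $x$.
On these arcs, $\psi_e$ equals $0$ on $[0,1]$ and $\infty$ elsewhere.
Let $u$ solve~\eqref{Dirichlet}.
The optimality condition says that there are numbers
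\begin{equation*}
p_e\in\partial\psi_e(D_eu),\qquad e\in\A_s',
\end{equation*}
whose net outflow $\sum_{e=(x,\cdot)}p_e-\sum_{e=(\cdot,x)}p_e$ vanishes at every interior pixel $x$.
Let $g\in\R^{\tGamma}$ be the net outflow at the interface pixels.
We call $(u,p,g)$ a \emph{response} of processor $s$ to $v$.
Summation by parts gives
\begin{equation}
\label{parts}
\sum_{e\in\A_s'}p_eD_ew=\langle g,w|_{\tGamma}\rangle\quad\textrm{for all }w\in\R^{\tOmega_s\cup\tGamma}.
\end{equation}
In particular, $g$ is a subgradient of $S_s$ at $v$.
Since the added arcs do not touch $\tGamma$, we also have
\begin{equation}
\label{g_bound}
\|g\|_1\leq2M_s.
\end{equation}

For distinct $a,b\in\tGamma\cup\{o\}$, let $d_{ab}\in\R^{\tGamma}$ be the nonzero vector with $\langle d_{ab},v\rangle=v_a-v_b$, where $v_o=0$.
The next proposition expands a difference of subgradients in these vectors.
The expansion has little cancellation at every point where the old linearizations are accurate.

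\begin{proposition}
\label{Prop:path}
Let $(u^i,p^i,g^i)$ be responses of processor $s$ to finitely many points $v^i\in Q$, and let $\omega_i\geq0$ with $\sum_i\omega_i=1$.
Set
\begin{equation*}
\bar p=\sum_i\omega_ip^i,\quad\bar g=\sum_i\omega_ig^i,\quad
\ell_s(v)=\sum_i\omega_i\big(S_s(v^i)+\langle g^i,v-v^i\rangle\big).
\end{equation*}
Let $(u',p,g)$ be a response to $m\in Q$.
Then there are numbers $z_{ab}\geq0$, computable from $p-\bar p$, such that
\begin{equation}
\label{expansion}
g-\bar g=\sum_{a,b}z_{ab}d_{ab},\qquad\sum_{a,b}z_{ab}\leq4M_s,
\end{equation}
and
\begin{equation}
\label{path_ineq}
\sum_{a,b}z_{ab}\langle d_{ab},v-m\rangle_+\leq S_s(v)-\ell_s(v)\quad\textrm{for all }v\in Q.
\end{equation}
\end{proposition}
\begin{proof}
Let $q=p-\bar p$.
After reversing the arcs with $q_e<0$, the numbers $|q_e|$ form a nonnegative flow which is conserved at the interior pixels.
By the flow decomposition theorem~\cite[Theorem~3.5]{AMO:1993}, it is a sum of nonnegative flows along directed cycles and along directed paths that lead from a node with positive net outflow to a node with negative net outflow.
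The ends of these paths lie in $\tGamma\cup\{o\}$.
Let $z_{ab}$ be the total amount carried by the paths from $a$ to $b$.
Comparing net outflows on $\tGamma$ gives the identity in~\eqref{expansion}.
The sum of the $z_{ab}$ is the sum of the positive net outflows, including that of $o$.
It is therefore at most $\|g-\bar g\|_1\leq4M_s$.

Now fix $v\in Q$, let $u$ solve~\eqref{Dirichlet}, and put $w=u-u'$.
For $e\in\A_s'$, the affine function
\begin{equation*}
\lambda_e(t)=\sum_i\omega_i\big(\psi_e(D_eu^i)+p_e^i(t-D_eu^i)\big)
\end{equation*}
has slope $\bar p_e$ and lies below $\psi_e$.
Thus $\psi_e-\lambda_e$ is nonnegative and convex, and $q_e$ is one of its subgradients at $D_eu'$.
It follows that
\begin{equation*}
(\psi_e-\lambda_e)(D_eu)\geq(q_eD_ew)_+.
\end{equation*}
We sum over $e\in\A_s'$.
By~\eqref{parts}, the left-hand sides add up to $S_s(v)-\ell_s(v)$.
On the right, we distribute $|q_e|$ over the paths and cycles through $e$.
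The cycles contribute nonnegative amounts.
Along a path from $a$ to $b$, the differences of $w$ add up to $w_a-w_b$, so their positive parts add up to at least $(w_a-w_b)_+=\langle d_{ab},v-m\rangle_+$.
This proves~\eqref{path_ineq}.
\qed\end{proof}

\section{Path sampling method}
\label{Sec:Method}
We begin with the center of gravity method for $S$.
It stores a probability density $\pi$ on $Q$, computes a subgradient $g=\sum_sg_s$ at the mean $m$ of $\pi$, and removes the half-space $\langle g,v-m\rangle>0$.
It needs $O(k\log(1/\varepsilon))$ steps, but each step transmits $k$ numbers.
We modify it so that a step transmits $O(1)$ numbers.
For $d\in\R^{\tGamma}$, let
\begin{equation*}
|d|_\pi=\Big(\int_Q\langle d,v-m\rangle^2\pi(v)\,dv\Big)^{1/2}.
\end{equation*}

First, instead of removing a half-space, we multiply $\pi$ by $e^{-\tau\langle g,v-m\rangle}$ with a step size $\tau>0$.
The exponent is linear in $g$, so $g$ may be replaced by an unbiased estimate.

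Second, we group the steps into stages.
At the beginning of a stage, the processors exchange the affine function
\begin{equation}
\label{certificate}
G(v)=\sum_i\omega_i\langle g^i,m^i-v\rangle,
\end{equation}
where the average runs over the steps of the preceding stage and the weights are proportional to the step sizes.
Its gradient is $-\bar g$, and its value at a minimizer bounds the energy error at the point $\sum_i\omega_im^i$.
The remaining part $g-\bar g$ is estimated by one term of~\eqref{expansion}, drawn with probability proportional to $z_{ab}|d_{ab}|_\pi$.

Third, we add to the exponent small multiples of $|G|$ and of the positive part of the sampled term.
These penalties are convex, so $\pi$ stays log-concave.
Under $\pi$, they act at first order in the step size, whereas the fluctuation of the linear terms acts at second order.
At a minimizer, they are small on average by~\eqref{path_ineq}.

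The result is Algorithm~\ref{Alg:DD}.
We set $\theta=2^{-14}$.
For an affine function $G_s$, we denote by $[G_s]_\gamma$ the function obtained by rounding its $k+1$ coefficients to the nearest multiples of $\gamma$.
When a response or a path decomposition is not unique, a fixed rule selects one.

\begin{algorithm}[t]
\caption{Path sampling method for~\eqref{general}}
\label{Alg:DD}
\begin{algorithmic}
\STATE Choose an integer $J\geq1$. Let $\gamma=\theta M/(2^{J+1}\N k)$ and let $\pi$ be uniform on $Q$.
\STATE Each processor computes a response $(u_s,p_s,g_s)$ to the center $m$ of $Q$.
\STATE It sets $\bar p_s=p_s$ and $G_s=\langle g_s,m-\cdot\rangle$.
\FOR{$j=0,\dots,J-1$}
\STATE Exchange $\hG=\sum_s[G_s]_\gamma$ and set $H=2^jk/M$.
\WHILE{$H>0$}
\STATE Let $m$ be the mean of $\pi$.
\FOR{$s=1,\dots,\N$ \textbf{in parallel}}
\STATE Compute a response $(u_s,p_s,g_s)$ to $m$.
\STATE Compute $z^s_{ab}$ from $p_s-\bar p_s$ as in Proposition~\ref{Prop:path}.
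\STATE Let $W_s$ be the least positive multiple of $\gamma$ with $W_s\geq\sum_{a,b}z^s_{ab}|d_{ab}|_\pi$.
\ENDFOR
\STATE $\tau=\min\big\{H,\ \theta\big/\big(|\nabla\hG|_\pi+\sum_sW_s\big)\big\}$, \quad $H\leftarrow H-\tau$
\STATE Draw at most one pair, where $(a,b)$ has probability $\frac{\tau}{\theta}\sum_sz^s_{ab}|d_{ab}|_\pi$.
\STATE Let $X(v)=\langle d_{ab},v-m\rangle/|d_{ab}|_\pi$ if $(a,b)$ is drawn, and $X=0$ if no pair is drawn.
\STATE $h(v)=\tau\big(\hG(m)-\hG(v)\big)+\theta X(v)+\frac18\big(\tau|\hG(v)|+\theta X(v)_+\big)$
\STATE $\pi\leftarrow\pi e^{-h}\big/\int_Q\pi e^{-h}\,dv$
\ENDWHILE
\STATE Let $\bar p_s$, $G_s$, $\bar v$ be the $\tau$-weighted averages of $p_s$, $\langle g_s,m-\cdot\rangle$, $m$ over this stage.
\ENDFOR
\STATE Return the image $\hat u$ assembled from solutions of~\eqref{Dirichlet} with $v=\bar v$.
\end{algorithmic}
\end{algorithm}

We now describe the messages.
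The processors are placed at the vertices of a binary tree.
In a step, processor $s$ proposes the pair $(a,b)$ with probability $z^s_{ab}|d_{ab}|_\pi/W_s$, and nothing with the remaining probability.
It attaches the weight $W_s$ to its proposal.
On the way to the root, two proposals are merged by adding their weights and keeping one of them with probability proportional to its weight.
The root accepts the surviving proposal with probability $\tau\sum_sW_s/\theta\leq1$, which gives the required distribution.
It then broadcasts the outcome and $\sum_sW_s$.
These data determine $h$, so every processor can update its own copy of $\pi$.

Thus each processor sends and receives $O(1)$ words per step, and $O(k)$ further words per stage to form $\hG$.
A \emph{word} is either the name of a node in $\tGamma\cup\{o\}$ or a multiple of $\gamma$.
By~\eqref{g_bound}, \eqref{expansion}, and $|d_{ab}|_\pi\leq1$, these multiples are $O(M)$ in absolute value.
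Hence a word has $O(J+\log(\N k))$ bits.

The following two theorems are proved in Appendices~\ref{App:analysis} and~\ref{App:lower}.

\begin{theorem}
\label{Thm:main}
For every energy of the form~\eqref{local_energy}, the output of Algorithm~\ref{Alg:DD} and its total number $T$ of steps satisfy
\begin{equation*}
\Ex[E(\hat u)-E^*]\leq12J2^{-J}M,\qquad\Ex[T]\leq CkJ,
\end{equation*}
where $C$ is an absolute constant.
Consequently, for $0<\varepsilon\leq1/2$ and $J=\lceil2\log_2(12/\varepsilon)\rceil$, the expected energy error is at most $\varepsilon M$, and each processor sends and receives an expected
\begin{equation*}
O\big(k\log(1/\varepsilon)\big)\ \textrm{words of}\ O\big(\log(\N k/\varepsilon)\big)\ \textrm{bits}.
\end{equation*}
\end{theorem}

\begin{theorem}
\label{Thm:lower}
Let $\N=2$, $k\geq1$, and $\varepsilon>0$.
Suppose that a randomized method achieves expected energy error at most $\varepsilon M$ for all weighted ROF models with $k$ interface pixels, with each processor returning the values on its own subdomain.
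Then, on some such model, it exchanges an expected number of at least $\frac k2\log_2\frac1{410\varepsilon}$ bits.
\end{theorem}

\begin{remark}
\label{Rem:cost}
For a bounded number of subdomains, the volume in Theorem~\ref{Thm:main} is that of $O(\log(1/\varepsilon))$ iterations of the method of~\cite{Park:2020}.
However, it is spread over $O(k\log(1/\varepsilon))$ steps, and each step requires exact local solutions and the first two moments of $\pi$.
For many subdomains, every processor handles data proportional to the whole interface, whereas an iteration of~\cite{Park:2020} involves only its own part.
The constant $C$ given by our proof is large.
We make no claim about wall-clock time.
\end{remark}

\begin{remark}
\label{Rem:pairwise}
The pairwise structure of~\eqref{general} enters through Proposition~\ref{Prop:path}, where a path through any number of interior pixels is described by its two ends.
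Isotropic finite differences, blur operators, and the Hessian regularizer of~\cite{Park:2020} couple three or more pixels in one term.
Theorem~\ref{Thm:main} does not cover them.
\end{remark}

\section{Applications}
\label{Sec:Applications}
In this section, we write $TV_w(u)=\sum_{x,y\in\Omega}w_{xy}|u_x-u_y|$ with $w_{xy}\geq0$.
For imaging problems, $\Omega$ is partitioned into subdomains $\Omega_s$.
Unless stated otherwise, processor $s$ holds the terms $\varphi_x$ and $w_{xy}|u_x-u_y|$ with $x\in\Omega_s$ and $w_{xy}>0$.

\subsection{ROF and $TV$-$L^1$ models for image denoising}
Let $f\in[0,1]^\Omega$ and $\alpha>0$, and consider
\begin{equation}
\label{ROF}
E(u)=\frac\alpha2\|u-f\|_2^2+TV_w(u).
\end{equation}
Truncation to $[0,1]$ does not increase this energy, so the box constraint does not change its minimizer $u^*$.
We may take $M=\alpha|\Omega|+\sum_{x,y}w_{xy}$.

\begin{corollary}
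\label{Cor:ROF}
For every $\zeta>0$, Algorithm~\ref{Alg:DD} applied to~\eqref{ROF} achieves $\Ex\|\hat u-u^*\|_2^2\leq\zeta^2$ with an expected $O\big(k\log(2+M/(\alpha\zeta^2))\big)$ words per processor.
\end{corollary}
\begin{proof}
Strong convexity gives $\frac\alpha2\|\hat u-u^*\|_2^2\leq E(\hat u)-E^*$.
Apply Theorem~\ref{Thm:main} with $\varepsilon=\min\{1/2,\alpha\zeta^2/(2M)\}$.
\qed\end{proof}

For example, let a $d$-dimensional image with $n^d$ pixels be cut into two halves, and let the weights vanish outside a search window of radius $R$.
Then $k\leq2Rn^{d-1}$.
The weights inside the window are arbitrary, and they affect the bound only through $\log M$.
The same value of $M$ is valid for the fidelity term $\alpha\|u-f\|_1$, and also for inpainting, where the fidelity term is dropped on a part of $\Omega$.
In these cases, Theorem~\ref{Thm:main} bounds the energy error.

\subsection{Convex Chan--Vese model and minimum cuts}
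With the regularizer $TV_w$, the convex Chan--Vese model is a minimum cut problem.
For integer data, it can be solved exactly.
We state the result for general directed networks.

\begin{corollary}
\label{Cor:cut}
Let the arcs of a directed network with a source and a sink be divided between two parties.
Suppose that the capacities are nonnegative integers with sum at most $M\geq2$, and that both parties know $M$ and a set $\tGamma$ of $k\geq1$ vertices containing all nonterminal vertices that are incident to arcs of both.
Then there is a protocol with private randomness that exchanges $O(k\log^2(kM))$ bits and, with probability at least $2/3$, finds a minimum source--sink cut and the maximum flow value.
Each party learns the cut on $\tGamma$ and on its own vertices.
In particular, $O(n\log^2(nU))$ bits suffice for $n$ vertices and capacities at most $U$.
\end{corollary}
\begin{proof}
Fix the value $1$ at the source and $0$ at the sink, and let $E(u)=\sum c_{xy}(u_x-u_y)_+$, where $c_{xy}$ are the capacities.
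Up to a constant, this has the form~\eqref{local_energy}.
For $t$ uniform in $(0,1)$, the expected capacity of the cut $\{u>t\}$ is $E(u)$.
Hence $E^*$ is the minimum capacity of a cut.

Run Algorithm~\ref{Alg:DD} with $\varepsilon=1/(10M)$.
The first party draws $t$ and sends the set $\{x\in\tGamma:\bar v_x>t\}$, using $k$ bits.
Each party extends this set optimally to its interior vertices.
The resulting cut is at least as good as $\{\hat u>t\}$.
Its excess over $E^*$ is thus a nonnegative integer with expectation at most $1/10$, and it vanishes with probability at least $9/10$.
The parties exchange their contributions to the capacity with $O(\log M)$ bits.
Finally, we abort the protocol if it exceeds ten times the bound on its expected length.
By Markov's inequality, this happens with probability at most $1/10$.
For the last statement, let $\tGamma$ consist of all nonterminal vertices.
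\qed\end{proof}

Set disjointness is the special case in which one party holds unit arcs from the source to $\tGamma$ and the other holds unit arcs from $\tGamma$ to the sink.
Since it requires $\Omega(k)$ bits~\cite{KS:1992}, Corollary~\ref{Cor:cut} is optimal up to the logarithmic factors.

\subsection{Nonlocal total variation with global interactions}
If all pairs of pixels interact, then $\tGamma=\Omega$, and a direct use of Theorem~\ref{Thm:main} costs more than sending the image.
For weights of low rank, we can couple the processors through a few auxiliary variables instead.
Auxiliary nodes of this kind are familiar from graph cut representations of concave potentials~\cite{KLT:2009}.

\begin{corollary}
\label{Cor:nonlocal}
Let $E(u)=\sum_x\varphi_x(u_x)+TV_w(u)$, where $\varphi_x$ is convex and $L_x$-Lipschitz, and
\begin{equation*}
w_{xy}=\sum_{i=1}^rb_i(x)b_i(y),\qquad b_i\geq0.
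\end{equation*}
Suppose that processor $s$ knows $\varphi_x$ and $b_i(x)$ for $x\in\Omega_s$, the sums $B_i=\sum_xb_i(x)>0$, and a number $M\geq\sum_xL_x+\sum_iB_i^2$.
Then, for $0<\varepsilon\leq1/2$, expected energy error $\varepsilon M$ is reached with an expected $O(r\varepsilon^{-1/2}\log(1/\varepsilon))$ words of $O(\log(\N r/\varepsilon))$ bits per processor.
\end{corollary}
\begin{proof}
Fix $u\in[0,1]^\Omega$ and one factor $b$ with sum $B$.
Let $a(t)=B^{-1}\sum_{u_x>t}b(x)$.
The coarea formula gives
\begin{equation*}
\sum_{x,y}b(x)b(y)|u_x-u_y|=2B^2\int_0^1a(1-a)\,dt.
\end{equation*}
For $0<\beta<1$, put $\phi_\beta(t)=\beta t_++(1-\beta)(-t)_+$.
For $\xi\in[0,1]$, we have
\begin{equation*}
\sum_xb(x)\phi_\beta(u_x-\xi)=B\int_0^\xi(1-\beta)(1-a)\,dt+B\int_\xi^1\beta a\,dt.
\end{equation*}
Since $a$ is nonincreasing, the minimum over $\xi$ is $B\int_0^1\min\{\beta a,(1-\beta)(1-a)\}\,dt$.
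As a function of $\beta\in[0,1]$, the integrand is concave and has integral $a(1-a)/2$.
It is piecewise linear with at most one kink, where the slope drops by $1$.
The midpoint rule with the nodes $\beta_l=(l-\frac12)/n$, $l=1,\dots,n$, therefore overestimates this integral by at most $1/(8n^2)$.
Hence the energy
\begin{equation*}
\widetilde E(u,\xi)=\sum_x\varphi_x(u_x)+\sum_x\sum_{i=1}^r\sum_{l=1}^n\frac{4B_ib_i(x)}n\,\phi_{\beta_l}(u_x-\xi_{il})
\end{equation*}
satisfies
\begin{equation*}
E(u)\leq\min_{\xi\in[0,1]^{rn}}\widetilde E(u,\xi)\leq E(u)+\frac M{2n^2}.
\end{equation*}
Give the terms with $x\in\Omega_s$ to processor $s$.
Then $\widetilde E$ has the form~\eqref{local_energy}, its Lipschitz constants add up to at most $4M$, and its interface consists of the $rn$ variables $\xi_{il}$.
Take $n=\lceil\varepsilon^{-1/2}\rceil$ and apply Theorem~\ref{Thm:main} with accuracy $\varepsilon/8$.
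\qed\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
For convex Lipschitz energies built from pixel values and their pairwise differences, the thick interface of~\cite{Park:2020} determines the worst-case communication between two subdomains up to a logarithmic factor.
Neither the nonsmoothness of the total variation nor the geometry of the graph prevents the error from decaying geometrically with the number of words exchanged.

Three questions remain.
We do not know whether the same volume can be achieved in polylogarithmically many rounds on every graph, or by a deterministic method.
For many subdomains, it would be desirable for the traffic of a typical processor to be proportional to its own part of the interface.
Finally, a practical version would have to replace the density $\pi$ by a cheaper description of the interface variables.

\appendix
\section{Convergence analysis of Algorithm~\ref{Alg:DD}}
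\label{App:analysis}
Fix a minimizer $v^*$ of $S$ over $Q$.
Let $H_j=2^jk/M$, which is the sum of the step sizes in stage $j$.
Let $G_j=\sum_sG_s$ be the unrounded function~\eqref{certificate} at the beginning of stage $j$, and let $G_J$ be the one formed after the last stage.
We measure the error by
\begin{equation*}
e_j=G_j(v^*),\qquad0\leq j\leq J.
\end{equation*}
In every step, $g=\sum_sg_s$ is a subgradient of $S$ at $m$, so that $\langle g,m-v^*\rangle\geq S(m)-E^*\geq0$.
Averaging, and using~\eqref{g_bound} for $j=0$, we obtain
\begin{equation}
\label{e_basic}
e_j\geq0,\qquad e_0\leq M,\qquad E(\hat u)-E^*=S(\bar v)-E^*\leq e_J.
\end{equation}

The quantity $|\nabla\hG|_\pi+\sum_sW_s$ is $O(M)$ in every step.
Thus $T$ has a deterministic upper bound, and the algorithm has finitely many possible runs.
Whether a step takes place, and all the quantities in it other than $X$, $h$, and the updated density, are determined by the earlier draws.
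We write $\Ex'$ for the expectation over the current draw, given the earlier ones.

Each function $h$ is convex and finite.
Hence $\pi$ is always log-concave and positive on $Q$, and $|\cdot|_\pi$ is a norm.
We use the following standard facts; see~\cite[Section~5]{LV:2007}.

\begin{lemma}
\label{Lem:logconcave}
Let $\pi$ be a log-concave density, and let $Z$ be an affine function with mean $0$ and variance $1$ under $\pi$.
Then $Z$ has a density bounded by $1$, and
\begin{equation*}
\Prob_\pi(Z\geq0)\geq1/e,\qquad\Prob_\pi(|Z|>t)\leq e^{1-t}\quad(t\geq0).
\end{equation*}
\end{lemma}

We first show that every update removes mass, whatever the outcome of the draw.
For a given step, define
\begin{equation*}
\rho=\begin{cases}\theta&\textrm{if a pair is drawn},\\ \tau|\nabla\hG|_\pi&\textrm{otherwise}.\end{cases}
\end{equation*}
By the choice of $\tau$, we always have $\tau|\nabla\hG|_\pi\leq\rho\leq\theta$.

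\begin{lemma}
\label{Lem:mass}
In every step, $\int_Q\pi e^{-h}\,dv\leq e^{-\rho/400}$.
If the step is not the last one of its stage, then $\Ex'[\rho]\geq\theta/4$.
\end{lemma}
\begin{proof}
Write $h=Y+P$ with
\begin{equation*}
Y=\tau\big(\hG(m)-\hG\big)+\theta X,\qquad P=\tfrac18\big(\tau|\hG|+\theta X_+\big)\geq0.
\end{equation*}
If $\rho=0$, then $Y=0$ and the first claim is clear.
Let $\rho>0$.
Under $\pi$, the affine function $Y$ has mean $0$ and standard deviation at most $2\rho$.
The tail bound in Lemma~\ref{Lem:logconcave} gives $\int_Q\pi|Y|^n\,dv\leq e\,n!\,(2\rho)^n$.
Therefore,
\begin{equation}
\label{linear_part}
\int_Q\pi e^{-2Y}\,dv\leq1+e\sum_{n\geq2}(4\rho)^n\leq1+44\rho^2.
\end{equation}

Next, we claim that $\Prob_\pi(P\geq\rho/48)\geq1/5$.
If a pair is drawn, then $X$ has mean $0$ and variance $1$, so that $\Prob_\pi(X\geq1/6)\geq1/e-1/6>1/5$.
Otherwise, $\tau\hG$ has standard deviation $\rho$.
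Its density is then at most $1/\rho$, so that $\Prob_\pi(\tau|\hG|\geq\rho/6)\geq2/3$.
This proves the claim, and we get
\begin{equation}
\label{penalty_part}
\int_Q\pi e^{-2P}\,dv\leq1-\frac15\big(1-e^{-\rho/24}\big)\leq1-\frac\rho{128}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{linear_part}, \eqref{penalty_part}, and $\rho\leq2^{-14}$,
\begin{equation*}
\log\int_Q\pi e^{-h}\,dv\leq\frac12\Big(44\rho^2-\frac\rho{128}\Big)\leq-\frac\rho{400}.
\end{equation*}

For the second claim, put $W=\sum_s\sum_{a,b}z^s_{ab}|d_{ab}|_\pi$.
A pair is drawn with probability $\tau W/\theta$, so that
\begin{equation*}
\Ex'[\rho]\geq\max\big\{\tau W,\tau|\nabla\hG|_\pi\big\}\geq\tfrac\tau2\big(W+|\nabla\hG|_\pi\big).
\end{equation*}
If the step is not the last one of its stage, then $\tau(|\nabla\hG|_\pi+\sum_sW_s)=\theta$.
Moreover, $\sum_sW_s\leq W+\N\gamma$, and $\tau\N\gamma\leq\theta/2$ because $\tau\leq2^Jk/M$.
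Hence $\tau(W+|\nabla\hG|_\pi)\geq\theta/2$, which completes the proof.
\qed\end{proof}

The next lemma bounds the expected value of $h$ on the small cube
\begin{equation*}
Q^*=(1-2^{-J})v^*+2^{-J}Q\subset Q.
\end{equation*}

\begin{lemma}
\label{Lem:loss}
In every step of stage $j$, and for all $v\in Q^*$, we have
\begin{equation*}
\Ex'[h(v)]\leq\tau\Big(-\langle g,m-v^*\rangle+\frac{e_j}4+5\cdot2^{-J}M\Big).
\end{equation*}
\end{lemma}
\begin{proof}
Put $z_{ab}=\sum_sz^s_{ab}$ and $\bar g=-\nabla G_j$.
By the distribution of the draw and~\eqref{expansion},
\begin{equation*}
\Ex'[\theta X(v)]=\tau\langle g-\bar g,v-m\rangle,\qquad
\Ex'[\theta X(v)_+]=\tau\sum_{a,b}z_{ab}\langle d_{ab},v-m\rangle_+.
\end{equation*}
We also have $G_j(m)-G_j(v)=\langle\bar g,v-m\rangle$.
The rounding error satisfies $|\hG-G_j|\leq\N k\gamma$ on $Q$, and $3\N k\gamma\leq2^{-J}M$.
It follows that
\begin{equation}
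\label{mean_loss}
\Ex'[h(v)]\leq\tau\big(\Phi(v)+2^{-J}M\big),
\end{equation}
where
\begin{equation*}
\Phi(v)=\langle g,v-m\rangle+\frac18|G_j(v)|+\frac18\sum_{a,b}z_{ab}\langle d_{ab},v-m\rangle_+.
\end{equation*}
By~\eqref{g_bound} and~\eqref{expansion}, the Lipschitz constant of $\Phi$ in the maximum norm is at most $2M+M/4+M\leq4M$.
Hence
\begin{equation}
\label{Lipschitz}
\Phi(v)\leq\Phi(v^*)+4\cdot2^{-J}M\quad\textrm{for }v\in Q^*.
\end{equation}

Let $m^i$, $g^i$, and $\omega_i$ be the points, subgradients, and weights that define $G_j$ in~\eqref{certificate}.
The reference fluxes $\bar p_s$ are averages over the same responses with the same weights.
We sum~\eqref{path_ineq} over $s$ at the point $v^*$ and use $S(m^i)\geq S(v^*)$ to obtain
\begin{equation*}
\sum_{a,b}z_{ab}\langle d_{ab},v^*-m\rangle_+
\leq S(v^*)-\sum_i\omega_i\big(S(m^i)+\langle g^i,v^*-m^i\rangle\big)\leq e_j.
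\end{equation*}
Since $|G_j(v^*)|=e_j$, this gives $\Phi(v^*)\leq-\langle g,m-v^*\rangle+e_j/4$.
Together with~\eqref{mean_loss} and~\eqref{Lipschitz}, it yields the assertion.
\qed\end{proof}

We now compare the mass removed from $Q$ with the mass that remains in $Q^*$.

\begin{proof}[of Theorem~\ref{Thm:main}]
Number the steps of all stages by $t=1,\dots,T$, and let
\begin{equation*}
I=\int_Q\exp\Big(-\sum_{t=1}^Th_t(v)\Big)\,dv.
\end{equation*}
The density is never reset, so $I$ is the product of the normalizing factors of all steps.
Lemma~\ref{Lem:mass} gives $-\log I\geq\sum_t\rho_t/400$.
On the other hand, $Q^*$ has volume $2^{-kJ}$.
Restricting the integral to $Q^*$ and applying Jensen's inequality, we get
\begin{equation}
\label{pathwise}
\frac1{400}\sum_{t=1}^T\rho_t\leq kJ\log2+\frac1{|Q^*|}\int_{Q^*}\sum_{t=1}^Th_t(v)\,dv.
\end{equation}

We take expectations in~\eqref{pathwise}.
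The cube $Q^*$ is deterministic, $T$ is bounded, and the event $\{t\leq T\}$ is determined by the draws before step $t$.
Thus $h_t$ may be replaced by $\Ex'[h_t]$, and Lemma~\ref{Lem:loss} applies.
For sums over the steps of stage $j$, the definitions give
\begin{equation*}
\sum\tau_t=H_j,\qquad\sum\tau_t\langle g_t,m_t-v^*\rangle=H_je_{j+1}.
\end{equation*}
Since $\sum_{j<J}H_j\leq2^Jk/M$, we arrive at
\begin{equation*}
\frac1{400}\Ex\Big[\sum_{t=1}^T\rho_t\Big]+\sum_{j=0}^{J-1}H_j\Ex[e_{j+1}]
\leq kJ\log2+5k+\frac14\sum_{j=0}^{J-1}H_j\Ex[e_j].
\end{equation*}
For $1\leq j\leq J-1$, the term $\frac14H_j\Ex[e_j]=\frac12H_{j-1}\Ex[e_j]$ is absorbed by the left-hand side, because $e_j\geq0$.
The term with $j=0$ is at most $k/4$ by~\eqref{e_basic}.
Therefore,
\begin{equation}
\label{final}
\frac1{400}\Ex\Big[\sum_{t=1}^T\rho_t\Big]+H_{J-1}\Ex[e_J]\leq kJ\log2+\frac{21}4k\leq6kJ.
\end{equation}

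Both terms on the left of~\eqref{final} are nonnegative.
The second one and~\eqref{e_basic} give
\begin{equation*}
\Ex[E(\hat u)-E^*]\leq\frac{6kJ}{H_{J-1}}=12J2^{-J}M.
\end{equation*}
Exactly $J$ steps are the last ones of their stages, and whether a step is one of them is known before its draw.
By Lemma~\ref{Lem:mass}, we thus have $\Ex[\sum_t\rho_t]\geq\frac\theta4(\Ex[T]-J)$, and~\eqref{final} gives
\begin{equation*}
\Ex[T]\leq J+\frac{9600}\theta kJ.
\end{equation*}
Finally, $J=\lceil2\log_2(12/\varepsilon)\rceil$ is at least $4$, so that $12J2^{-J}\leq12\cdot2^{-J/2}\leq\varepsilon$.
As shown in Section~\ref{Sec:Method}, each processor exchanges $O(T+kJ)$ words of $O(J+\log(\N k))$ bits.
\qed\end{proof}

\section{A remark on optimality}
\label{App:lower}
The lower bound only uses that one subdomain has to learn $k$ numbers from the other.
A bound of the same order for general convex functions was given in~\cite{TL:1987}.

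\begin{proof}[of Theorem~\ref{Thm:lower}]
Let $\Omega_1=\{x_1,\dots,x_k\}$ and $\Omega_2=\{y_1,\dots,y_k\}$.
For $f\in[0,1]^k$, set
\begin{equation*}
E_1(u)=\sum_{i=1}^k\Big(\frac12(u_{x_i}-f_i)^2+|u_{x_i}-u_{y_i}|\Big),\qquad
E_2(u)=\frac12\sum_{i=1}^ku_{y_i}^2.
\end{equation*}
This is a weighted ROF model with $\tGamma=\Omega_2$ and $M=3k$.
Its minimizer is $u_{x_i}=u_{y_i}=f_i/2$.
If $\hat u$ is the output of the method, the second processor knows $\hat f_i=2\hat u_{y_i}$.
By strong convexity,
\begin{equation*}
\Ex\|\hat f-f\|_2^2\leq8\,\Ex[E(\hat u)-E^*]\leq24\varepsilon k.
\end{equation*}

Now let $f$ be uniform on $[0,1]^k$, so that its differential entropy is $0$.
Let $\mathcal T$ be the transcript and $\mathcal R$ the randomness available to the second processor, which is independent of $f$.
The estimate $\hat f$ is a function of $(\mathcal T,\mathcal R)$.
Since the Gaussian distribution maximizes entropy for a given second moment, the conditional differential entropy of $f$ given $(\mathcal T,\mathcal R)$ is at most $\frac k2\log_2(48\pi e\,\varepsilon)$, where $\pi=3.14\ldots$ and $48\pi e<410$.
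Hence the mutual information of $f$ and $\mathcal T$ given $\mathcal R$ is at least $\frac k2\log_2\frac1{410\varepsilon}$.
Transcripts form a prefix-free code, so their expected length is at least this mutual information.
The bound holds on average over $f$, and hence for some $f$.
\qed\end{proof}

\end{document}
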